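# Estimating heterogeneous Ising networks from roll calls with strategically missing votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the joint estimation of $K$ Ising networks on $p$ legislators when absences may depend on all the intended votes, including the missing ones. The absence mechanism is unknown, may change from bill to bill, and may be combined with hidden confounding and selection. The main assumption is a symmetry: each legislator has $4d+2$ *twins*, colleagues with whom a recorded vote can be exchanged without affecting these distortions. Here $d$ bounds the degree of the union of the networks, and the twins are unknown. Under bounded interactions and an overlap condition, every edge is estimated from $n$ bills in total at the minimax rate $\sqrt{(K+\log p)/n}$, in root mean square over the categories. The number $4d+2$ is sharp for even $d$. The estimator takes time $p^{O(d)}n^{O(1)}$ in general, and time $(np)^{O(1)}$ when the absence rate is below a level that does not depend on $n$, $p$ or $K$. When absences are frequent, statistical query algorithms need $p^{\Omega(d)}$ queries or tolerance $p^{-\Omega(d)}$ in the worst case.

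## 1. Introduction

A roll call records the votes of those legislators who chose to vote. A member may stay away because the outcome is settled, or to avoid opposing the party in public, so absences carry information about the votes they conceal [Rosas, Shomer and Haptonstahl (2015)]. Any network estimated from such records risks confusing dependence among votes with dependence created by attendance.

Guo, Cheng, Levina, Michailidis and Zhu (2015) fitted linked Ising models to several categories of U.S. Senate votes. They filled in missing votes with the party majority, discarded lopsided votes, and treated bills as independent. They cautioned that the findings might not survive heavy absenteeism, and that bills may in fact be dependent. Their theory concerns complete, independent data under an incoherence condition. It leaves open whether the networks can be recovered from the records that a legislature actually produces.

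For complete data, efficient learning without incoherence is now well understood [Bresler (2015), Vuffray et al. (2016), Klivans and Meka (2017)]. Goel, Kane and Klivans (2019) give a polynomial-time method for entries erased independently of the data and of each other, at known rates or at one common rate. Zhang and Chen (2024) treat Ising data that are missing at random. For nonignorable missingness, identification is usually obtained from conditional independence restrictions. These forbid a missingness indicator to depend on its own variable [Sadinle and Reiter (2017), Nabi, Bhattacharya and Shpitser (2020)] or on the other variables [Li et al. (2023)]. A legislator who abstains when in disagreement with the party violates both restrictions.

The present paper replaces these restrictions by a symmetry of the mechanism within small, unknown groups. Each absence may then depend on every vote and on every other absence. The same symmetry accommodates selection of bills and a number of hidden confounders proportional to $p$, with a sample size logarithmic in $p$. By comparison, the guarantee of Nussbaum and Giesen (2019) for Ising models with a few conditionally Gaussian confounders uses complete data and order $p\log p$ observations, although it allows unequal loadings.

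For networks of bounded degree and strength, under an overlap condition, the results are as follows. With $4d+2$ twins per legislator, the networks are estimable at the rate that is optimal for complete data. For even $d$, one twin fewer can make them unidentifiable. Heavy absenteeism affects the statistical error only through a constant, but it can force the exponent of the running time to grow with $d$, in the statistical query model.

Several ingredients are borrowed. Conditioning on a discordant pair removes a *known* group effect [Rasch (1960), Chamberlain (1980); see Dano, Honoré and Weidner (2025)], and Liang and Qin (2000) use a related conditioning for missing data. The exponential loss is that of Vuffray et al. (2016). The statistic used to compare pairs is a form of the doubly robust estimating function for an odds ratio [Chen (2007), Tchetgen Tchetgen, Robins and Rotnitzky (2010)]. Cui and Tchetgen Tchetgen (2024) use double robustness to select nuisance models. The main new step is that the twins never have to be found: any pair whose sparse fit passes a comparison with all the other fits gives correct coefficients, whether or not it is a pair of twins.

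Section 2 describes the model and the algorithm, and Section 3 states the results. Section 4 gives examples of voting mechanisms, and Section 5 concludes. The Appendix contains the proofs.

## 2. Model and estimation algorithm

### 2.1. Problem setup

There are $n$ bills. Bill $t$ belongs to a fixed category $k(t)\in\{1,\dots,K\}$, and category $k$ has $n_k\ge1$ bills. The intended votes are $X_t\in\{-1,1\}^p$, and $R_t\in\{0,1\}^p$ indicates who is present. Only $Y_{t,j}=X_{t,j}R_{t,j}$ is observed.

Let $(\mathcal F_t)$ be a filtration to which $(X_t,R_t)$ is adapted. The model is
$$
P(X_t=x,R_t=r\mid\mathcal F_{t-1})\propto G_t(x,r)\exp\Big(\sum_j\theta^{(k(t))}_{jj}x_j+\sum_{i<j}\theta^{(k(t))}_{ij}x_ix_j\Big),\tag{2.1}
$$
where $G_t\ge0$ is an unknown $\mathcal F_{t-1}$-measurable function. The simplest case is a *pure absence model*: the bills are i.i.d., $X_t$ follows an Ising model, and $G_t(x,r)=P(R_t=r\mid X_t=x)$.

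Write $x^{ij}$ for $x$ with coordinates $i$ and $j$ exchanged.

**Definition.** Legislators $i\ne j$ are *$\varepsilon$-twins* if, almost surely, for all $t$, all $x$ and all $r$ with $r_i=r_j=1$,
$$
|G_t(x,r)-G_t(x^{ij},r)|\le\varepsilon\{G_t(x,r)+G_t(x^{ij},r)\}.
$$
When $\varepsilon=0$ they are *exact twins*.

The definition only compares configurations that have the same attendance and the same hidden votes. The dependence of $G_t$ on those quantities is unrestricted. Twins need not have similar main effects or similar neighbors.

The targets are the vectors $\theta_{ij}=\theta_{ji}=(\theta_{ij}^{(1)},\dots,\theta_{ij}^{(K)})$, $i\ne j$. The *union graph* joins $i$ and $j$ when $\theta_{ij}\neq0$. For $y\in\mathbb R^K$ put
$$
\|y\|^2=\sum_k\frac{n_k}{n}y_k^2,\qquad |y|_\infty=\max_k|y_k|.
$$
For a quantity $\zeta_t$ defined for each bill, $\langle\zeta\rangle\in\mathbb R^K$ is the vector of its averages within categories. The index $t$ is usually suppressed. The method takes as input a bound $d\ge1$ on the degree of the union graph and a bound $\lambda$ on $\max_i\sum_{j=1}^p|\theta_{ij}|_\infty$.

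### 2.2. Joint estimation for one pair

For an ordered pair $u=(i,j)$, let $S_u=Y_i$ if $Y_iY_j=-1$, and $S_u=0$ otherwise. Thus $S_u$ records the direction of a visible disagreement. For a set $N$ of legislators, let $I_N=\prod_{l\in N}R_l$.

A coefficient vector for $u$ is a family $w=(w_l)$ with $w_l\in\mathbb R^K$, indexed by $l=0$ and by the legislators outside $u$. Write $w\cdot Y_t=\sum_lw_l^{(k(t))}Y_{t,l}$, and likewise $w\cdot X_t$, with $X_{t,0}=Y_{t,0}=1$. Let $\operatorname{supp}w=\{l\ge1:w_l\ne0\}$. Call $w$ *bounded* if $\sum_{l\ge0}|w_l|_\infty\le2\lambda$. The true vector $v^u$ is
$$
v^u_0=\theta_{ii}-\theta_{jj},\qquad v^u_l=\theta_{il}-\theta_{jl}.
$$
It is bounded and its support has at most $2d$ elements.

Given a set $N$ of at most $2d$ legislators outside $u$ and a radius $\rho$, minimize
$$
L(w)=\frac1n\sum_{t=1}^nI_NS_u^2\exp(-S_u\,w\cdot Y)
\quad\text{over bounded }w\text{ with }\sum_{l\ge1}\|w_l\|\le\rho,\tag{2.2}
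$$
to within $1/n$. Keep $w_0$ and the $2d$ other coefficients of largest norm, and set the rest to zero. Call the result $\operatorname{Fit}(u,N,\rho)$. Problem (2.2) is convex, and its group constraint borrows strength across the categories.

### 2.3. Algorithm and model selection

For a pair that is not a pair of twins, the fit may be badly wrong. The algorithm therefore checks the fits against each other.

*Step 1.* Form one of the following lists of *candidates* $(u,w)$. In both, $u$ ranges over all ordered pairs and $\rho$ over $\{0,2\lambda/n,4\lambda/n,\dots,2\lambda\}$.

- The *full list* contains $\operatorname{Fit}(u,N,\rho)$ for every $N$.
- The *short list* has one candidate for each $(u,\rho)$. Start from $w=0$ and apply $w\leftarrow\operatorname{Fit}(u,\operatorname{supp}w,\rho)$ a total of $\lceil\log_2n\rceil+1$ times.

*Step 2.* For candidates $(u,w)$ and $(u',w')$ with disjoint pairs, let
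$$
U(u,w;u',w')=\Big\langle I_{\operatorname{supp}w\,\cup\,\operatorname{supp}w'}\;S_uS_{u'}\exp\big(-S_u\,w\cdot Y-S_{u'}\,w'_{-u}\cdot Y\big)\Big\rangle,\tag{2.3}
$$
where $w'_{-u}$ omits the two coordinates in $u$. The *score* of $(u,w)$ is the maximum of $\|U(u,w;u',w')\|$ over all such $(u',w')$ in the list. Let $\hat w^u$ be a candidate of lowest score for $u$.

*Step 3.* For $i<l$, take the $2d+1$ legislators $j\notin\{i,l\}$ for which $\hat w^{(i,j)}$ has the lowest score. Let $\hat\theta_{il}$ be the coordinatewise median of their coefficients $\hat w_l^{(i,j)}$.

## 3. Theoretical properties

The results rely on the following regularity conditions.

**(A) Sparsity and bounds.** The union graph has degree at most $d$, and $\sum_{j=1}^p|\theta_{ij}|_\infty\le\lambda$ for every $i$.

**(B) Twins.** Every legislator has at least $4d+2$ $\varepsilon$-twins.

**(C) Overlap.** There is $\kappa>0$ such that, for every category $k$, all disjoint pairs $u,u'$ and every set $N$ with $|N|\le4d$, almost surely
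$$
\frac1{n_k}\sum_{t:k(t)=k}P(I_NS_uS_{u'}\ne0\mid\mathcal F_{t-1})\ge\kappa.
$$

**(D) Absence rate.** For all $k$ and $j$, almost surely $n_k^{-1}\sum_{t:k(t)=k}P(R_{t,j}=0\mid\mathcal F_{t-1})\le a$.

Condition (C) involves at most $4d+4$ legislators at a time, so no bill needs to have complete attendance. Condition (D) always holds with $a=1$ and is a restriction only in Theorem 2. No incoherence condition is imposed.

Throughout, $C$ denotes a number of the form $(2de^\lambda/\kappa)^c$, where $c$ is an absolute constant that may change between occurrences. For $\delta\in(0,1)$ let
$$
\nu=\sqrt{\frac{K+\log(p/\delta)}{n}}+\varepsilon .
$$
Running times are stated for fixed $\lambda$.

**Theorem 1 (Parameter estimation and structure selection).** *Suppose (A)–(C) hold. With probability at least $1-\delta$, the estimator based on the full list satisfies*
$$
\max_{i<l}\|\hat\theta_{il}-\theta_{il}\|\le C\nu.\tag{3.1}
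$$
*If every edge has $\|\theta_{il}\|\ge\theta_{\min}$, and $\theta_{\min}$ exceeds twice this bound, then thresholding at $\theta_{\min}/2$ recovers the union graph on the same event. The running time is $p^{O(d)}n^{O(1)}$.*

For exact twins and fixed $d,\lambda,\kappa,\theta_{\min},\delta$, order $K+\log p$ bills in total therefore suffice. When $K\ge\log p$, this is a bounded number per category on average.

**Theorem 2 (Low absenteeism).** *Suppose (A)–(D) hold with $a\le1/C$. Then the statistical conclusions of Theorem 1 hold for the short list. The running time is $(np)^{O(1)}$, with an absolute exponent.*

The bound in Theorem 2 contains no bias term of order $a$.

**Theorem 3 (Sharpness).**

1. *Let $d\ge2$ be even, $\lambda>0$, and $p$ a multiple of $4d+2$. There are two pure absence models with the same law of $Y$ whose graphs are $d$-regular and share no edge. Both satisfy (A), and (C) with $\kappa$ depending only on $d$ and $\lambda$. Every legislator has $4d+1$ exact twins, the same ones in both models.*
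2. *Let $d\ge13$ be odd, $\lambda=4$ and $p\ge2(d+1)(4d+3)$. There are two pure absence models with the same law of $Y$, exactly one of which has an empty graph. Both satisfy (A), and (B) with $\varepsilon=0$. In both, whatever the votes, any $\lfloor d/4\rfloor$ legislators attend together with probability at least a positive constant depending only on $d$.*
3. *Let $\lambda\ge1/2$, $\kappa\le1/8$, $\varepsilon\le1/2$, $p\ge4d+3$ and $n\ge\log p$. For every estimator there is a model satisfying (A)–(C), with no absences, in which the expected left side of (3.1) is at least $c\{\sqrt{(K+\log p)/n}+\varepsilon\}$. Here $c>0$ is absolute.*

Part 1 shows that knowing the twins would not lower the threshold in (B) for even $d$. Part 2 shows that (C) must involve sets of size proportional to $d$.

A *statistical query algorithm* with tolerance $\tau$ [Kearns (1998)] adaptively submits functions $\varphi$ with values in $[-1,1]$. For each, it receives a number within $\tau$ of $E\varphi(Y)$.

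**Theorem 4 (High absenteeism).** *Let $d\ge13$ be odd. There are $\kappa_d,c_d>0$ such that the following holds for $p\ge2(d+1)(4d+3)$. Consider the pure absence models satisfying (A)–(C) with $\lambda=4$, $\varepsilon=0$ and $\kappa=\kappa_d$. Any statistical query algorithm that distinguishes the empty network from a $(d+1)$-clique with interactions $-4/d$, with success probability at least $2/3$ throughout this class, needs at least $c_d\tau^2p^{d/4}$ queries.*

By Theorem 1, the same problem can be solved from $O_d(\log p)$ bills.

## 4. Application to roll call mechanisms

Suppose the legislature is partitioned into unknown blocs of size at least $4d+3$. The *tally* of a bloc is the sum of its intended votes. In Examples 1–3, members of the same bloc are exact twins, and they remain so when the corresponding factors of $G_t$ are multiplied.

*Example 1: Strategic absence.* Given the votes, legislators attend independently. Each attendance probability is an arbitrary function of the legislator's bloc, the legislator's own vote, all the tallies and the past. This covers hiding a dissent from the party, and attending only when the vote is close. More generally, the probability of an attendance pattern may be any function of that pattern, the tallies and the individual hidden votes, which allows coordinated walkouts.

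*Example 2: Hidden bill content.* The factor $\exp(\sum_jH_{t,j}x_j)$ is allowed for any hidden shocks $H_{t,j}$ that are constant within blocs. The shocks are included in $\mathcal F_{t-1}$ and may be dependent across blocs and bills. If they differ by at most $\varepsilon$ within a bloc, its members are $\varepsilon$-twins.

*Example 3: Selection.* For independent bills, retaining a bill with a probability that depends on the recorded bloc totals multiplies $G_t$ by that probability. Discarding lopsided votes is a special case.

*Example 4: Individual self-censoring.* Legislator $j$ attends independently with probability $\pi_j(x_j)>0$. Add $\frac12\log\{\pi_j(1)/\pi_j(-1)\}$ to the main effect, increasing $\lambda$ accordingly. The remaining factor does not depend on the votes of those present, so all pairs are exact twins.

Condition (C) must be checked separately. Suppose there is no selection, $|H_{t,j}|\le H$, and any $4d+4$ legislators attend together with probability at least $\pi$ given the votes and the past. Each vote takes either value with conditional probability at least $(1+e^{2(\lambda+H)})^{-1}$, so (C) holds with $\kappa=\pi(1+e^{2(\lambda+H)})^{-2}$.

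## 5. Concluding remarks

A sparse network and a symmetric distortion can be separated because an edge singles out one legislator from among many twins, and the distortion cannot. Under (A)–(C), this remains true when the symmetry is unknown and votes are hidden for reasons that depend on them.

The results have limits. A standing agreement between two named legislators to stay away whenever they disagree violates (B) for small $\varepsilon$. Main effects are not estimated. The constants are not optimized, and $\kappa$ may be exponentially small in $d$, so no claim is made for samples as small as those from the 109th Congress. Theorem 4 is restricted to statistical query algorithms and uses absence rates close to one. The computational complexity at intermediate rates remains open.

## Appendix: Proofs

Part I derives Theorems 1 and 2 from three propositions, Part II proves the propositions, and Part III proves the lower bounds.

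Products, absolute values and inequalities in $\mathbb R^K$ are coordinatewise, so $\|yz\|\le|y|_\infty\|z\|$. Write $\|w\|_1=\sum_{l\ge0}\|w_l\|$. A *twin pair* is an ordered pair of $\varepsilon$-twins. Note that $1/n\le\min(\nu,\nu^2)$. The numbers $C_0,C_1,C_2$ are fixed instances of $C$.

### Part I: Propositions and proof of Theorems 1 and 2

The propositions hold under (A)–(C) on the event of Lemma 2 below, which has probability at least $1-\delta$.

**Proposition 1.** *For every twin pair $u$, the full list contains a candidate $(u,w)$ with $\|w-v^u\|_1\le C_1\nu$. If (D) holds with $a\le1/C$, so does the short list.*

Call such a candidate *accurate*.

**Proposition 2.** *Every accurate candidate has score at most $C_2\nu$.*

**Proposition 3.** *Suppose the list contains an accurate candidate for every twin pair. Then every candidate $(u,w)$ with score at most $C_2\nu$ satisfies $\max_{l\ge1}\|w_l-v_l^u\|\le C\nu$, whether or not $u$ is a twin pair.*

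**Proof of Theorems 1 and 2.** Fix $i<l$. Legislator $i$ has at least $4d+1$ twins other than $l$. By Propositions 1 and 2, the $2d+1$ candidates chosen in Step 3 all have score at most $C_2\nu$. By Proposition 3, each satisfies
$$
\|\hat w_l^{(i,j)}-(\theta_{il}-\theta_{jl})\|\le C\nu .
$$
At least $d+1$ of the chosen $j$ have $\theta_{jl}=0$. In each coordinate, the median lies between the smallest and largest values belonging to these $d+1$ indices. Its absolute error is therefore at most the sum of their absolute errors. Taking norms gives (3.1), and graph recovery follows.

The full list has $p^{O(d)}(n+1)$ members and the short list at most $p^2(n+1)$. Each fit is a convex program in at most $pK\le pn$ variables and is solvable to within $1/n$ in polynomial time. Steps 2 and 3 take time polynomial in $n$, $p$ and the length of the list. ∎

### Part II: Proofs of propositions

Define $Z_u=S_u\exp(-S_u\,v^u\cdot X)$. It involves hidden votes and is used only in the analysis.

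**Lemma 1.** *Let $u=(i,j)$ be a twin pair, and let $\varphi(x,r)\in[-1,1]$ not depend on $x_i$ or $x_j$. Then $|E(Z_u\varphi\mid\mathcal F_{t-1})|\le e^{2\lambda}\varepsilon$.*

*Proof.* Match each $(x,r)$ having $S_u=1$ with $(x^{ij},r)$. On these two configurations, the exponent in (2.1) equals $S_u\,v^u\cdot x$ plus a common term. Their probabilities, multiplied by $|Z_u|$, are therefore $MG_t(x,r)$ and $MG_t(x^{ij},r)$ for a common $M>0$. They contribute $\varphi M\{G_t(x,r)-G_t(x^{ij},r)\}$ to the expectation. Summing over matched configurations bounds its absolute value by $\varepsilon E(|Z_u|\mid\mathcal F_{t-1})\le\varepsilon e^{2\lambda}$. ∎

**Lemma 2.** *With probability at least $1-\delta$, the following hold for all disjoint pairs $u,u'$, all $N$ with $|N|\le4d$ and all legislators $l$.*

*(i) $\|(\kappa-\langle I_NS_u^2S_{u'}^2\rangle)_+\|\le C\nu$ and $\|(\langle1-R_l\rangle-a)_+\|\le C\nu$.*

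*(ii) If $u$ is a twin pair, $b\in\{0,1,2\}$, $h\ge0$ and $l_1,\dots,l_h\in\{0,\dots,p\}$ lie outside $u$, then*
$$
\|\langle Z_uI_NS_{u'}^bY_{l_1}\cdots Y_{l_h}\rangle\|\le C(h+1)\nu,
$$
*where $S_{u'}^0=1$.*

*(iii) If $u$ is a twin pair and $w'$ is any bounded vector for $u'$, then*
$$
\|\langle Z_uI_NS_{u'}\exp(-S_{u'}\,w'_{-u}\cdot Y)\rangle\|\le C\nu .
$$

*Proof.* Let $\zeta_t\in[-1,1]$ be adapted, and put $D_t=\zeta_t-E(\zeta_t\mid\mathcal F_{t-1})$. If $\|y\|=1$, then $\sum_ty_{k(t)}^2=n$. The Azuma–Hoeffding inequality gives
$$
P\Big(n^{-1}\sum_ty_{k(t)}D_t\ge z\Big)\le e^{-nz^2/2}.
$$
The unit sphere of $\|\cdot\|$ has a $1/2$-net of size at most $5^K$. Hence, with probability at least $1-e^{-\xi}$,
$$
\|\langle D\rangle\|\le2\sqrt{2(K\log5+\xi)/n}.
$$

Apply this to the sequences in (i), counted with $h=0$, and to those in (ii) divided by $e^{2\lambda}$. For each $h$ there are at most $(2p)^{4d+h+4}$ sequences. Take $\xi=(4d+h+4)\log(2p)+\log(2^{h+1}/\delta)$ and use a union bound. The conditional means are controlled by (C), (D) and Lemma 1, which proves (i) and (ii).

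For (iii), expand the exponential. The term of order $h$ is a combination of the averages in (ii). The $|\cdot|_\infty$ norms of its coefficients sum to at most $(2\lambda)^h/h!$. Finally, $\sum_h(h+1)(2\lambda)^h/h!\le e^{4\lambda}$. ∎

Part (i) implies that, for every $y\in\mathbb R^K$,
$$
\kappa\|y\|\le\|y\,\langle I_NS_u^2S_{u'}^2\rangle\|+C\nu|y|_\infty.\tag{A.1}
$$

**Lemma 3.** *Let $u$ be a twin pair and $v=v^u$. Let $\rho$ be the smallest grid point with $\rho\ge\sum_{l\ge1}\|v_l\|$. On the event of Lemma 2, for every $N$ allowed in (2.2),*
$$
\|\operatorname{Fit}(u,N,\rho)-v\|_1\le C_0\gamma,\qquad\gamma=\nu+a\sum_{l\ge1,\,l\notin N}\|v_l\|.
$$

*Proof.* Let $\hat w$ be the solution of (2.2) before pruning. Put
$$
\Delta=\hat w-v,\qquad W=I_NS_u^2,\qquad Q^2=n^{-1}\sum_tW(\Delta\cdot Y)^2 .
$$
Boundedness gives $\sum_l|\Delta_l|_\infty\le4\lambda$.

*The gradient.* On a bill of category $k$ with $I_N=1$,
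$$
|v\cdot X-v\cdot Y|\le\sum_{l\ge1,\,l\notin N}|v_l^{(k)}|(1-R_l).
$$
Lemma 2(i) and (ii) then give $\|\langle I_NS_u\exp(-S_uv\cdot Y)Y_l\rangle\|\le C\gamma$ for every coordinate $l$ of $v$. Since $v$ is feasible, $L(\hat w)\le L(v)+1/n$. The exponential has second derivative at least $e^{-2\lambda}$ on $[-2\lambda,2\lambda]$, so Taylor's theorem yields
$$
Q^2\le C\gamma\|\Delta\|_1+C\gamma^2.\tag{A.2}
$$

*Errors of twins are close.* Let $u'=(l,l')$ be a twin pair disjoint from $u$. When $S_{u'}\ne0$, we have $Y_l=S_{u'}=-Y_{l'}$. Therefore
$$
\langle WZ_{u'}\,\Delta\cdot Y\rangle=(\Delta_l-\Delta_{l'})\langle W|Z_{u'}|\rangle+\sum_{m\ne l,l'}\Delta_m\langle Z_{u'}WY_m\rangle .
$$
The left side has norm at most $e^{2\lambda}Q$. The last sum has norm at most $C\nu$, by Lemma 2(ii) applied to $u'$. Also $\langle W|Z_{u'}|\rangle\ge e^{-2\lambda}\langle I_NS_u^2S_{u'}^2\rangle$. By (A.1),
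$$
\|\Delta_l-\Delta_{l'}\|\le\omega:=C(Q+\nu).
$$

*Counting twins.* Let $M=\max_{l\ge1}\|\Delta_l\|$. The radius constraint gives
$$
\sum_{l\ge1,\,l\notin\operatorname{supp}v}\|\Delta_l\|\le\sum_{l\in\operatorname{supp}v}\|\Delta_l\|+\frac{2\lambda}n\le2dM+\frac{2\lambda}n .
$$
A legislator attaining $M$, together with its twins outside $u$, makes at least $4d+1$ indices. Each has $\|\Delta_l\|\ge M-\omega$, and at least $2d+1$ of them lie outside $\operatorname{supp}v$. Thus
$$
(2d+1)(M-\omega)\le2dM+2\lambda/n .
$$
It follows that $M\le C(Q+\nu)$ and $\sum_{l\ge1}\|\Delta_l\|\le4dM+2\lambda/n\le C(Q+\nu)$.

*Conclusion.* For the intercept,
$$
|\Delta_0|\langle W\rangle\le\langle W|\Delta\cdot Y|\rangle+\sum_{l\ge1}|\Delta_l|.
$$
Since $W\ge I_NS_u^2S_{u'}^2$, (A.1) gives $\|\Delta_0\|\le C(Q+\nu)$. Hence $\|\Delta\|_1\le C(Q+\nu)$. Substituting in (A.2) gives $Q\le C\gamma$, and so $\|\Delta\|_1\le C\gamma$.

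Pruning keeps the $2d$ largest coefficients. The norms that it removes sum to no more than those outside $\operatorname{supp}v$, hence to at most $\|\Delta\|_1$. ∎

**Proof of Proposition 1.** Take $\rho$ as in Lemma 3. For the full list, choose $N=\operatorname{supp}v^u$, so that $\gamma=\nu$.

For the short list, suppose $a\le1/(2C_0)$, and let $E_h=\|w-v^u\|_1$ after $h$ rounds. The coefficients $v^u_l$ with $l\ge1$ outside $\operatorname{supp}w$ have norms summing to at most $E_h$. Lemma 3 therefore gives $E_{h+1}\le C_0\nu+E_h/2$. Since $E_0\le2\lambda$, the final error is at most $2C_0\nu+2\lambda/n$. ∎

**Proof of Proposition 2.** When the indicator in (2.3) equals one, $w\cdot Y=w\cdot X$. Replacing this by $v^u\cdot X$ changes $U$ by at most $e^{4\lambda}\|w-v^u\|_1$ in norm. The resulting average is bounded by Lemma 2(iii), uniformly over $(u',w')$. ∎

**Proof of Proposition 3.** Write $u=(i,j)$. Let $u'=(l,l')$ be a twin pair disjoint from $u$, with accurate candidate $w'$. Put $N=\operatorname{supp}w\cup\operatorname{supp}w'$. For $y\in\mathbb R^K$ define
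$$
F(y)=\Big\langle I_NS_uS_{u'}\exp\big(-S_u\,w_{-u'}\cdot Y-S_{u'}\,w'_{-u}\cdot Y-y_{k(t)}S_uS_{u'}\big)\Big\rangle .
$$
The two directions of the comparison (2.3) are values of this one function:
$$
U(u,w;u',w')=F(w_l-w_{l'}),\qquad U(u',w';u,w)=F(w'_i-w'_j).
$$
Both have norm at most $C_2\nu$, the second by Proposition 2.

On bills with $I_NS_uS_{u'}\ne0$, the exponent lies in $[-4\lambda,4\lambda]$ at both arguments, and hence between them. The $k$th coordinate of $F$ depends only on $y_k$. Between the two arguments its derivative is at most $-e^{-4\lambda}\langle I_NS_u^2S_{u'}^2\rangle_k$. The mean value theorem and (A.1) give
$$
\|(w_l-w_{l'})-(w'_i-w'_j)\|\le C\nu .
$$
Because $w'$ is accurate, $w'_i-w'_j$ is within $C_1\nu$ of
$$
v^{u'}_i-v^{u'}_j=\theta_{il}-\theta_{il'}-\theta_{jl}+\theta_{jl'}=v^u_l-v^u_{l'}.
$$
Thus $\Delta=w-v^u$ satisfies $\|\Delta_l-\Delta_{l'}\|\le C\nu$ for all twins $l,l'$ outside $u$.

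The support of $\Delta$ has at most $4d$ elements. Any legislator $l$ outside $u$, together with its twins outside $u$, makes at least $4d+1$ indices. So $\Delta$ vanishes at one of them, and $\|\Delta_l\|\le C\nu$. ∎

### Part III: Proofs of Theorems 3 and 4

**Proof of Theorem 3, part 1.** Divide the legislators into independent blocs of size $4d+2$, with zero main effects. Split each bloc into halves $B_+$ and $B_-$, each identified with a cycle of length $2d+1$. Let $\beta=\lambda/d$.

The first network puts $\pm\beta$ on the pairs in $B_\pm$ at cyclic distance $1,\dots,d/2$. The second puts $\mp\beta$ on the pairs in $B_\pm$ at distance $d/2+1,\dots,d$. The graphs are $d$-regular and share no edge. On one bloc, the two exponents differ by
$$
\frac\beta2\Big\{\Big(\sum_{j\in B_+}x_j\Big)^2-\Big(\sum_{j\in B_-}x_j\Big)^2\Big\},
$$
which vanishes when the tally is zero. The two laws therefore agree conditionally on a zero tally.

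Independently across blocs, let a bloc with zero tally attend in full with a fixed positive probability. In all other cases let the whole bloc be absent. Choose this probability in each model so that the overall attendance probabilities agree. Then the laws of $Y$ coincide, and members of a bloc are exact twins.

Any assignment of four votes is compatible with zero tallies, and the event in (C) involves at most $4d+4$ blocs. Hence (C) holds with $\kappa$ depending only on $d$ and $\lambda$. ∎

**Proof of Theorem 3, part 3.** Use models with no absences, no main effects and a single edge of size at most $1/2$. They satisfy (A)–(C). It suffices to obtain each of the three terms separately.

First, put an edge of size $\beta=\frac14\sqrt{(\log p)/n}$, the same in all categories, at one of $\binom p2\ge21$ positions. The sample has Kullback–Leibler divergence at most $n\beta^2$ from the uniform law. By Fano's inequality, the error is at least $\beta/2$ with probability at least $1/2$ for some position.

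Second, take $\theta_{12}^{(k)}=\pm1/(4\sqrt{n_k})$ with independent uniform signs. Changing one sign gives divergence at most $1/8$. The expected absolute error in coordinate $k$ is therefore at least $c/\sqrt{n_k}$. Since $\|y\|\ge(nK)^{-1/2}\sum_k\sqrt{n_k}|y_k|$, the risk is at least $c\sqrt{K/n}$.

Third, the factor $\exp(\varepsilon x_1x_2)$ can be assigned either to the network or to $G_t$. In the latter case all pairs are $\varepsilon$-twins, because $\tanh\varepsilon\le\varepsilon$. The data have the same law in both cases, so the risk is at least $\varepsilon/2$. ∎

The remaining two statements use one construction. Let $d\ge13$ be odd, $s=\lfloor d/4\rfloor$ and $\beta=4/d$. Let $V$ consist of $d+1$ blocs of size $4d+3$, each with one *leader*. The leaders form a clique with interactions $-\beta$, and all other parameters vanish. Thus $P(X=x)\propto\exp(-\beta M^2/2)$, where $M$ is the sum of the leaders' votes.

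**Lemma 4.** *Let $B$ be a union of $s$ of these blocs. There is a strictly positive function $g_B$ of the tallies of the other blocs in $V$ such that $E[g_B(X)\mathbf 1\{X_B=z\}]=2^{-|B|}$ for every $z$.*

*Proof.* The leaders inside $B$ have a sum $m\in\mathcal I=\{-s,-s+2,\dots,s\}$. The other leaders have a sum $b\in\mathcal J=\{-h,-h+2,\dots,h\}$, where $h=d+1-s$. Since $d$ is odd, $\mathcal I\subset\mathcal J$. The first task is to find $\psi>0$ on $\mathcal J$ such that
$$
\sum_{b\in\mathcal J}\psi(b)e^{-\beta(m+b)^2/2}\quad\text{does not depend on }m\in\mathcal I.\tag{A.3}
$$
With $\psi=1$ and $b$ ranging over all of $h+2\mathbb Z$, this holds by translation. The terms with $b\notin\mathcal J$ have $|m+b|\ge d/2$, so their total $T(m)$ satisfies
$$
0\le T(m)\le2\sum_{j\ge0}e^{-d/2-4j}\le3e^{-d/2}.
$$

Let $\Gamma$ be the Toeplitz matrix $(e^{-\beta(m-m')^2/2})_{m,m'\in\mathcal I}$. Its smallest eigenvalue is at least the minimum of its symbol. By Poisson summation, for $|\omega|\le\pi$ the symbol is
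$$
\sum_{j\in\mathbb Z}e^{-2\beta j^2}\cos(j\omega)=\sqrt{\frac\pi{2\beta}}\sum_{j\in\mathbb Z}e^{-(\omega+2\pi j)^2/(8\beta)}\ge e^{-\pi^2d/32}\ge e^{-d/3}.
$$
Hence $f=\Gamma^{-1}T$ has Euclidean norm at most $3\sqrt{s+1}\,e^{-d/6}<1$. Put $\psi(b)=1+f(-b)$ for $b\in\mathcal I$, and $\psi(b)=1$ otherwise. Then $\psi>0$. The correction restores exactly the omitted amount $T(m)$, which proves (A.3).

Now give every configuration of $V\setminus B$ the same small positive weight. For each $b\in\mathcal J$, choose a configuration in which every bloc is unanimous and the leaders sum to $b$. Add weight to it until the configurations with leaders' sum $b$ have total weight $\psi(b)$. A unanimous configuration is determined by its tallies, so the resulting weight is a function of the tallies. By (A.3), its expectation on $\{X_B=z\}$ does not depend on $z$. Normalizing gives $g_B$. ∎

For nonempty $A\subset V$ with $|A|\le s$, choose a union $B(A)$ of $s$ blocs containing $A$, and define
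$$
\sigma_q(A)=\sum_{A\subset A'\subset V,\ |A'|\le s}(-1)^{|A'\setminus A|}q^{|A'|}.
$$
Then $\sigma_q(A)=q^{|A|}(1+O_d(q))$ as $q\to0$. By inclusion–exclusion, for $1\le|A_0|\le s$,
$$
\sum_{A\supset A_0,\ |A|\le s}\sigma_q(A)=q^{|A_0|}.\tag{A.4}
$$
Given $X=x$, let the set of members of $V$ who attend be

- $A$, with probability $\sigma_q(A)g_{B(A)}(x)-\eta\sigma_1(A)$, for $1\le|A|\le s$;
- all of $V$, with probability $\eta$;
- empty otherwise.

Choose $q>0$ small and then $\eta\ge0$ small, both depending only on $d$. Since each $g_B$ is strictly positive, this defines a probability distribution. Legislators outside $V$ attend independently with probability $q$ and form one further bloc. The mechanism depends on $x$ only through tallies, so (B) holds with $\varepsilon=0$.

**Proof of Theorem 3, part 2.** Take $\eta=0$. By Lemma 4, a nonempty attendance set $A$ occurs with probability $\sigma_q(A)$, and its votes are then uniform. The empty network, with attendance probabilities $\sigma_q(A)$ independent of the votes, gives the same law of $Y$. In both models, every $A$ with $1\le|A|\le s$ has positive probability for every $x$, with a lower bound depending only on $d$. ∎

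**Proof of Theorem 4.** Take $\eta>0$. Let $P_0$ be the model with the empty network in which everyone attends independently with probability $q$. Both models satisfy (C) with $\kappa_d=\eta q^{4d+4}(1+e^8)^{-2}$.

Let $A_0\subset V$ with $1\le|A_0|\le s$. By Lemma 4 and (A.4),
$$
P(I_{A_0}=1,\ X_{A_0}=z)=(q/2)^{|A_0|}+(\eta-\eta)P(X_{A_0}=z)=(q/2)^{|A_0|}.
$$
These probabilities determine the joint law of any $s$ coordinates of $Y_V$. That law is therefore the same as under $P_0$.

The rest is the orthogonality argument used for parities by Blum et al. (1994). Relabel the legislators by a uniformly random permutation. Decompose a query as $\varphi=\sum_J\varphi_J$, the orthogonal (Hoeffding) decomposition over sets $J$ of coordinates under the product measure $P_0$. Then $\sum_JE_0\varphi_J^2\le1$.

The likelihood ratio $\ell=dP/dP_0$ depends only on $Y_V$. It has no components with $1\le|J|\le s$, and $E_0\ell^2$ depends only on $d$. By the Cauchy–Schwarz inequality,
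$$
(E\varphi-E_0\varphi)^2\le E_0\ell^2\sum_{J\subset V,\ |J|>s}E_0\varphi_J^2 .
$$
A fixed $J$ with $|J|>s$ lies in $V$ with probability at most $(|V|/p)^{s+1}$. By Markov's inequality, the answer $E_0\varphi$ is invalid with probability at most $C_d\tau^{-2}p^{-(s+1)}$, where $C_d$ depends only on $d$.

Let the oracle answer $E_0\varphi$ whenever that is valid, and fix the algorithm's random seed. The queries made under $P_0$ do not depend on the relabeling. If the algorithm makes at most $m$ queries, its runs under $P$ and $P_0$ therefore differ with probability at most $mC_d\tau^{-2}p^{-(s+1)}$. Averaged over seeds, this probability must be at least $1/3$ if the algorithm succeeds with probability $2/3$ in both cases. Since $s+1>d/4$, the theorem follows. ∎
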